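\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{sp}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\defn}{\triangleq}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Approximate Completion of Deterministic Well-Spread Matrices at the Degrees-of-Freedom Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear generalized approximate message passing (BiG-AMP) has been observed to complete random $M\times L$ matrices of rank $N$ from barely more entries than they have degrees of freedom. We prove that this count suffices in polynomial time, with no random model for the matrix. For all $\varepsilon,\eta>0$, our algorithm attains mean squared error $\eta$ from $(1+\varepsilon)N(M+L)$ random noiseless entries. The matrix must have bounded aspect ratio, bounded fourth moments along rows and columns, no dominant singular value, and few clusters of nearly parallel rows or columns, and it must be in quantitative general position. The rank may range from a large constant to a small constant fraction of the dimension. These two constants and the cluster bound depend on $\varepsilon$, $\eta$, and the other bounds on the matrix. The factor $1+\varepsilon$ depends neither on the accuracy nor on the coherence or the smallest singular value. Without general position, the algorithm recovers everything outside a set of rows and columns whose relative size is at most $\varepsilon$ plus the ratio of $N(M+L)$ to the sample size. The proof shows that any bounded predictor can be improved by this ratio, in a variance-weighted norm, using the samples on which it was trained. Recovery is approximate, and the exponent of the running time is large.
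\end{abstract}

\section{Introduction}

We study the following \emph{matrix completion} problem: estimate a fixed matrix $Z\in\mathbb R^{M\times L}$ of rank at most $N$ after each entry has been revealed independently with probability $\delta$. Such a matrix has $N(M+L-N)$ degrees of freedom. When the rank is small relative to the dimensions, the natural measure of difficulty is therefore
\begin{equation}
\theta\defn\frac{N(M+L)}{\delta ML},
\end{equation}
the number of parameters per sample.

Parker, Schniter, and Cevher \cite{PSC} derived BiG-AMP for products of random factors with independent entries. In their experiments with Gaussian factors, its phase transition nearly coincides with the parameter count, and they report similar results for other constructions. A replica analysis predicts a transition at $\theta=1$ \cite{KKMSZ}, although it was later argued to be inexact at proportional rank \cite{MKMZ}. Both the derivation and the prediction rely on a random signal. This leaves open whether efficient completion at $\theta=1$ is a property of random matrices or a property of random \emph{sampling}.

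We show that random sampling is enough. Under the deterministic assumptions of Sec.~\ref{sec:setup}, which restrict the rank and rule out spiky entries, a dominant singular value, and clusters of nearly parallel rows or columns, we prove two results.
\begin{enumerate}
\item \emph{Partial completion}: a polynomial-time algorithm recovers $Z$ to any fixed accuracy outside a set of rows and columns of total relative size at most $\theta+\varepsilon$.
\item \emph{Full completion}: if $Z$ is also in general position and $\theta\le 1-\varepsilon$, then all of $Z$ is recovered to any fixed accuracy.
\end{enumerate}
Our algorithm is not BiG-AMP. It does keep three features of that algorithm, namely non-uniform variances, cavity messages, and damping governed by a cost function, each in a form that can be analyzed for a fixed matrix.

There are two obstacles. First, a sharp constant leaves no room to draw fresh samples for each iteration, and there is no random signal on which to base a state evolution. We treat the current predictor as a black box, stabilize it by bagging, and run a power iteration in which each message is exactly independent of the samples that it multiplies. Second, the errors of a predictor can have an arbitrary variance profile. We balance the profile by rescaling rows and columns, and we use the cost of the rescaling as a potential.

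We next compare with earlier work. Following \cite{CR,CT}, exact completion of a fixed matrix with coherence $\mu_0$ is now known from $O(\mu_0Nn\log n)$ entries, where $n=M+L$ \cite{Yan,Hariri}; see \cite{CLY} for nonconvex methods. For mean squared error $\eta$, a spectral estimator needs $O(Nn/\eta)$ bounded entries \cite{KMO}, and message passing replaces $1/\eta$ by $\log(1/\eta)$ at the price of a higher power of $N$ \cite{GLZ}. The closest work is that of Kelner \emph{et al.} \cite{KLLST}, who complete most rows and columns with no incoherence assumption and then repair the rest under a regularity condition. We follow that two-stage plan. Their assumptions are weaker and their algorithm is much faster, but it uses $nN^{1+o(1)}$ samples up to logarithmic factors. Sharp thresholds for \emph{weak} recovery are studied in \cite{SKZ,BCN}. Recovery near the parameter count has also been observed for reweighted least squares \cite{KV} and, with Gaussian measurements, for AMP with optimal singular-value shrinkage \cite{RG}. To our knowledge, no earlier guarantee for deterministic matrices reaches arbitrary accuracy with leading constant one.

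Several of our tools are borrowed. Balancing a noise profile is the biwhitening of \cite{LZK}, and our cost is a regularized version of the matrix-scaling potential, as in \cite{LSW}. That bagging stabilizes any bounded algorithm is shown in \cite{SBW}. Our messages sum over colorful paths, as in \cite{AYZ,HS}, and the angles that they attain are those of the spiked model \cite{BGN}.

Section~\ref{sec:setup} states the results. Section~\ref{sec:cavity} constructs the weights and cavity predictors, and Sec.~\ref{sec:spectral} the spectral step. Sections~\ref{sec:damp} and~\ref{sec:full} prove the two theorems, and Sec.~\ref{sec:conc} concludes. Two longer proofs are in the appendices.

\emph{Notation}: A \emph{line} is a row or a column, and $n\defn M+L$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius, and nuclear norms, and $\tr(\cdot)_+$ for the sum of the positive eigenvalues. The submatrix with rows $I$ and columns $J$ is $Z_{IJ}$, and a dot stands for all indices. Brackets $\langle\cdot\rangle$ denote the average over the row index $m$, the column index $l$, or both. We write $x\asymp y$ if $x/y$ is bounded above and below by positive constants.

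\section{Problem Setup and Main Results}\label{sec:setup}

\subsection{Assumptions}

For a matrix $X$ with $M$ or $L$ rows, define
\begin{equation}
\spr(X)\defn\max_\Gamma\|\Gamma X\|_F ,
\end{equation}
where $\Gamma$ ranges over square matrices with entries of magnitude at most $N/n$ and with absolute row and column sums at most $1$. Such a $\Gamma$ forms signed averages of about $n/N$ rows, so $\spr(X)$ is small when the rows do not fall into nearly parallel clusters of that size.

The map $\spr$ is a seminorm. It satisfies $\spr(X)\le\|X\|_F$, and $\spr(DXQ)\le\|D\|\|Q\|\spr(X)$ for diagonal $D$ and arbitrary $Q$. If $x_j$ are the rows of $X$, then for every $t>0$,
\begin{equation}
\spr(X)^2\le tN+\frac{n^2}{t^3N^2}\sum_{j,j'}(x_j\tran x_{j'})^4 .\label{eq:sp}
\end{equation}
Indeed, the entries of $\Gamma\tran\Gamma$ have magnitude at most $N/n$ and absolute sum at most $n$, and we split the sum $\sum(\Gamma\tran\Gamma)_{jj'}x_j\tran x_{j'}$ at $|x_j\tran x_{j'}|=tN/n$.

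We call $Z$ \emph{$(\mu,\gamma)$-admissible} if its rank is at most $N$, if $1/\mu\le M/L\le\mu$ and $1/\gamma\le N\le\gamma n$, and if
\begin{itemize}
\item[(A1)] $\|Z\|^2\le\mu^2ML/N$;
\item[(A2)] the mean of $Z_{ml}^4$ along every line is at most $\mu^4$;
\item[(A3)] $\spr(Z)^2\le\gamma ML$ and $\spr(Z\tran)^2\le\gamma ML$.
\end{itemize}
The intended scale is $\|Z\|_F^2=ML$. Setting lines to zero preserves admissibility. For full completion we also require general position:
\begin{itemize}
\item[(A4)] $Z_{I\cdot}\tran Z_{I\cdot}\succeq Z\tran Z/\mu$ whenever $|I|\ge\varepsilon M/8$, and $Z_{\cdot J}Z_{\cdot J}\tran\succeq ZZ\tran/\mu$ whenever $|J|\ge\varepsilon L/8$.
\end{itemize}

Given (A1), inequality \eqref{eq:sp} yields (A3) with $\gamma\to0$ if $N/n\to0$ and the projectors onto the row and column spaces have diagonal entries $O(N/n)$ and off-diagonal entries of smaller order than $N/n$. Strong incoherence \cite{CT} asks for off-diagonal entries of order $\sqrt N/n$. Standard estimates give (A1)--(A4) with high probability for normalized products of Gaussian factors when $N/\log n\to\infty$ and $N/n\to0$. Up to constants, all four conditions survive arbitrary rescaling of lines by factors bounded above and below.

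Some condition like (A3) is needed. Let $Z$ consist of $N$ random sign columns, each repeated $L/N$ times. Then (A1)--(A2) hold with high probability, but each entry is independent of the data with probability about $e^{-\delta L/N}$, which is a constant.

\subsection{Main Results}

The algorithms below are randomized, know $N$ and $\delta$, and use real arithmetic and singular value decompositions. Their running time is polynomial in $n$, with an exponent that depends on $\varepsilon,\eta,\mu$. Probabilities refer to the sample and to the coins of the algorithm.

\begin{theorem}\label{thm:partial}
For all $\varepsilon,\eta\in(0,1)$ and $\mu\ge1$ there are $\gamma>0$ and a polynomial-time algorithm with the following property. For every $(\mu,\gamma)$-admissible $Z$ and every $\delta$ with $\theta<1$, it returns $I$, $J$, and $\hat Z$ such that, with probability at least $1-\eta$,
\begin{equation}
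\frac{|I^c|}{M}+\frac{|J^c|}{L}\le\theta+\varepsilon
\qquad\text{and}\qquad
\|(\hat Z-Z)_{IJ}\|_F^2\le\eta ML .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:full}
For all $\varepsilon,\eta\in(0,1)$ and $\mu\ge1$ there are $\gamma>0$ and a polynomial-time algorithm with the following property. If $Z$ is $(\mu,\gamma)$-admissible and satisfies (A4), and if $\theta\le1-\varepsilon$, then its output satisfies $\|\hat Z-Z\|_F^2\le\eta ML$ with probability at least $1-\eta$.
\end{theorem}

Both bounds agree with parameter counting. For Theorem~\ref{thm:partial}, a generic block with $\kappa M$ rows and $\kappa L$ columns has about $\kappa N(M+L)$ degrees of freedom and receives $\kappa^2\delta ML$ samples. It is thus underdetermined when $\kappa<\theta$, and covering it takes lines of relative size $\kappa$. This count is an obstruction to exact identification. We do not prove a converse for approximate recovery.

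\subsection{Conventions}

A Bernoulli sample can be split into independent Bernoulli samples whose rates sum to at most its own rate. By discarding samples we assume $\theta\ge\varepsilon$ in Theorem~\ref{thm:partial}, so that $\delta\asymp N/n$. It suffices to prove that theorem for small $\varepsilon$ and with $\theta+O(\varepsilon)$ in place of $\theta+\varepsilon$, where $O(\varepsilon)$ has an absolute constant.

The construction uses constants $T,B,\alpha,\beta,d,K,\gamma$, chosen in this order. The letter $C$ denotes constants that do not depend on $K$ or $\gamma$. For a random $\xi\ge0$ we use two notions of smallness:
\begin{itemize}
\item $\xi\ll x$ means that $\xi/x\to0$ in probability as $\gamma\to0$ with $K$ fixed;
\item $\xi=o(x)$ means that $\xi/x\to0$ in probability as first $\gamma\to0$ and then $K\to\infty$.
\end{itemize}
Both are uniform over admissible matrices, and both hold in mean when $\xi/x$ is bounded. Note that $\gamma\to0$ forces $N\to\infty$ and $N/n\to0$.

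\section{Variance Weights and Cavity Predictors}\label{sec:cavity}

\subsection{Cost Function}

Let $\lambda_t\defn(1-\varepsilon/2)^t$ for $0\le t\le T$, and let $\mathcal W\defn[\lambda_T/(1+(\mu+B)^2),\,1/\lambda_T]$. A \emph{state} is a triple $(\hat Z,w,w')$ with $|\hat Z_{ml}|\le B$ and with row weights $w_m$ and column weights $w'_l$ in $\mathcal W$. The quantity $1/(w_mw'_l)$ plays the role of BiG-AMP's element-wise variance. The cost of a state is
\begin{equation}
\mathcal J_\lambda(Z;\hat Z,w,w')\defn\big\langle w_mw'_l(Z_{ml}-\hat Z_{ml})^2\big\rangle+\langle\lambda w_m-\log w_m\rangle+\langle\lambda w'_l-\log w'_l\rangle .\label{eq:cost}
\end{equation}
For fixed $\hat Z$ it is strictly convex in the log-weights, and strongly convex in mean square on $\mathcal W^n$. Its minimizer satisfies
\begin{equation}
\frac1{w_m}=\lambda+\frac1L\sum_lw'_l(Z_{ml}-\hat Z_{ml})^2\label{eq:sink}
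\end{equation}
and the analogous equation for $w'_l$. For $\lambda_T\le\lambda\le1$ the minimizer therefore lies in $\mathcal W^n$. Moreover, $w_mw'_l(Z_{ml}-\hat Z_{ml})^2$ has mean at most $1$ along every line, and
\begin{equation}
\lambda\langle w_m\rangle=\lambda\langle w'_l\rangle=1-\big\langle w_mw'_l(Z_{ml}-\hat Z_{ml})^2\big\rangle .\label{eq:balance}
\end{equation}

We define algorithms $\cA_0,\dots,\cA_T$, each of which returns a state. Algorithm $\cA_0$ returns $\hat Z=0$ and unit weights. Algorithm $\cA_t$ receives a \emph{main sample} of rate $(1-\alpha)^{T-t}(1-\varepsilon)\delta$ and, for each level $1,\dots,t$, three independent \emph{auxiliary samples} of rate $\varepsilon\delta/(3T)$. We take $T\alpha\le\varepsilon$.

We now build $\cA_{t+1}$ from $\cA_t$. In this section, in Sec.~\ref{sec:spectral}, and in Appendix~\ref{app:se}, we put $\lambda=\lambda_t$, and $\delta$ and $\theta$ refer to the main sample of $\cA_{t+1}$. This changes $\theta$ by $O(\varepsilon)$. The indicators of that sample are $\omega_{ml}$.

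\subsection{Bagging}

A \emph{bag} drops every row, column, and entry independently with probability $\alpha$. Dropped entries are removed from the main sample. Dropped lines are set to zero, which gives an admissible matrix $Z^{\rm bag}$, and the main-sample positions on these lines are redrawn at rate $(1-\alpha)\delta$. Given the dropped lines, the result is a correctly distributed input to $\cA_t$ for $Z^{\rm bag}$. Let $(\hat Z,w,w')$ be the output, let $\E_{\rm bag}$ average over the bag and the coins of $\cA_t$, and define
\begin{equation}
\bar Z_{ml}\defn\frac{\E_{\rm bag}[w_mw'_l\hat Z_{ml}]}{\E_{\rm bag}[w_mw'_l]} .\label{eq:bag}
\end{equation}
Let $\bar w_m=\bar a_m^2$ and $\bar w'_l=\bar b_l^2$ minimize $\mathcal J_\lambda(Z;\bar Z,\cdot,\cdot)$. These \emph{reference weights} are used only in the analysis.

\begin{lemma}\label{lem:bag}
We have $\mathcal J_\lambda(Z;\bar Z,\bar w,\bar w')\le\E_{\rm bag}\mathcal J_\lambda(Z^{\rm bag};\hat Z,w,w')+C_0\alpha$, where $C_0$ depends only on $\mu,B,\lambda_T$.
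\end{lemma}
\begin{IEEEproof}
Jensen's inequality gives $(Z_{ml}-\bar Z_{ml})^2\E_{\rm bag}[w_mw'_l]\le\E_{\rm bag}[w_mw'_l(Z_{ml}-\hat Z_{ml})^2]$. Evaluate the cost of $\bar Z$ at the geometric means of the weights. Since geometric means are at most arithmetic means, the result is at most $\E_{\rm bag}\mathcal J_\lambda(Z;\hat Z,w,w')$. Replacing $Z$ by $Z^{\rm bag}$ affects only dropped lines and, by (A2), changes this expectation by at most $C_0\alpha$.
\end{IEEEproof}

\subsection{Cavity Predictors}

Give every row, column, and entry an independent uniform color in $\{1,\dots,K\}$, where $K\ge2d/\alpha$. The color of an entry is $c(m,l)$. A \emph{fold} is the set of all rows, or of all columns, with a given color.

Let $S$ be a set of at most $d$ folds. Define $Z^S$ by \eqref{eq:bag}, except that the lines in $S$ are always dropped. The other lines are dropped with the reduced probability that makes the overall probability, averaged over colors, equal to $\alpha$. For a row $m$ in a fold of $S$ and a color $c$, define $Z^{S,m,c}$ in the same way, with two changes. Row $m$ is dropped only with probability $\alpha$. Its entries of color $c$ are always dropped, and its other entries are dropped with the corresponding reduced probability.

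We fit weights to $Z^S$ by minimizing \eqref{eq:cost} over $\mathcal W^n$, with the first term replaced by its unbiased estimate from the first auxiliary sample of level $t+1$. Let $b_l=b^S_l$ be the square roots of the fitted column weights. In imitation of \eqref{eq:sink}, let $(a^{m,c})^{-2}$ be $\lambda$ plus the mean of $b_l^2(Z_{ml}-Z^{S,m,c}_{ml})^2$ over the entries of row $m$ in the second auxiliary sample, an empty mean being zero. With $c=c(m,l)$, put
\begin{equation}
u_{ml}\defn a^{m,c}\,b_l\,(Z_{ml}-Z^{S,m,c}_{ml}),\qquad
\bar u_{ml}\defn\bar a_m\bar b_l(Z_{ml}-\bar Z_{ml}),\qquad
\rho_{ml}\defn1+|Z_{ml}| .
\end{equation}

In the implementation, each bag average is replaced by an average over $n^8$ draws. By Hoeffding's inequality and a union bound over the $e^{O(n^2)}$ possible main samples and forced drops, all such averages are within $n^{-2}$ of their exact values, except with probability tending to zero. This event does not depend on the main sample or the colors. We condition on it, and errors of that size affect none of the bounds below.

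Fix a row fold $\cR\in S$. Let $\cF$ be generated by all randomness other than the main sample and the entry colors in the rows of $\cR$. Then $b$ is $\cF$-measurable, and the quantities attached to different rows $m\in\cR$ are independent given $\cF$. Let $D_l$ denote the change in a quantity when $\omega_{ml}$ goes from $0$ to $1$.

\begin{lemma}\label{lem:cavity}
(i) For $m\in\cR$, the variable $u_{ml}$ does not depend on any $\omega_{ml'}$ with $c(m,l')=c(m,l)$. Moreover $|u_{ml}|\le C\rho_{ml}$, and
\begin{equation}
\delta\sum_{l'}\E_\cF(D_{l'}u_{ml})^2\le C\rho_{ml}^2,\qquad
\delta\sum_{l'}\E_\cF(D_{l'}a^{m,c})^2\le C .\label{eq:stab}
\end{equation}
(ii) The fitted weights differ from the reference weights by $o(1)$ in mean square, also when $S=\emptyset$. Given $m\in\cR$, the expectations of $(a^{m,c}-\bar a_m)^2$ and of $L^{-1}\sum_l(u_{ml}-\bar u_{ml})^2$ are $o(1)$.
\end{lemma}
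\begin{IEEEproof}
(i) The first two claims hold by construction. Let $g=\E_{\rm bag}f$ with $f$ bounded. Removing a sampled entry $(m,l')$ changes $g$ to the conditional mean of $f$ given that this entry is dropped. The drops are independent and have probability at least $\alpha/2$, so Bessel's inequality gives $\sum_{l'}\omega_{ml'}(D_{l'}g)^2\le2\var(f)/\alpha$. Since $D_{l'}g$ does not depend on $\omega_{ml'}$, we get $\delta\sum_{l'}\E_\cF(D_{l'}g)^2\le C$. The denominator in \eqref{eq:bag} is bounded below, so the same bound holds for each entry of $Z^{S,m,c}$. Next, $1/a^{m,c}$ is a Euclidean norm of value at least $\sqrt\lambda$. Hence $(D_{l'}a^{m,c})^2$ is at most $C$ times the mean of $(D_{l'}Z_{ml}^{S,m,c})^2$ over the auxiliary entries of row $m$. This proves \eqref{eq:stab}.

(ii) Fix the samples. The cavity bag averages are conditional expectations of the ordinary ones, given the forced drops. Each line or entry is forced independently, with some probability $\nu\le d/K$. The squared correlation between being forced and being dropped is at most $\nu/\alpha$, and maximal correlation tensorizes \cite{Wit}. Thus each entry of $Z^S$ or $Z^{S,m,c}$ differs from that of $\bar Z$ by at most $C/K$ in mean square. For $Z^S$ we also need this given $m\in\cR$. Forcing one additional row changes each bag average by $C/M$ in mean square on average over $m$, again by Bessel's inequality, and the claims of (ii) are understood on average over $m$, which is how they will be used. Conditioning on $c(m,l)=c$ has no effect when $\omega_{ml}=0$, so it adds at most $C\delta$.

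The error in the estimated cost is bilinear in the weights, so it is maximized at one of the $2^n$ vertices of $\mathcal W^n$. By symmetrization, the sub-Gaussian maximal inequality, and (A2), its supremum has mean at most $C/\sqrt N$. Hence the objective used for fitting is uniformly within $o(1)$ of $\mathcal J_\lambda(Z;\bar Z,\cdot,\cdot)$, and strong convexity gives the first claim. The sample mean that defines $a^{m,c}$ has mean squared error $O(1/N)$, so \eqref{eq:sink} gives the claim for $a^{m,c}$. The claim for $u$ follows from the Cauchy--Schwarz inequality, (A2), and the boundedness of the weights.
\end{IEEEproof}

All of these definitions and bounds have counterparts with rows and columns exchanged.

\section{The Spectral Step}\label{sec:spectral}

\subsection{Messages}

For $m\in\cR\in S$ and $c=c(m,l)$, the algorithm can compute
\begin{equation}
y^S_{ml}\defn a^{m,c}b_l\Big[Z^{S,m,c}_{ml}+\frac{\omega_{ml}}{\delta}\big(Z_{ml}-Z_{ml}^{S,m,c}\big)\Big]
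=a^{m,c}b_lZ_{ml}+\frac{\omega_{ml}-\delta}{\delta}\,u_{ml}.\label{eq:y}
\end{equation}
This is a noisy version of the entry of $\tilde Z\defn\diag(\bar a)Z\diag(\bar b)$. Because the weights are balanced, the noise variances sum to at most about $\tau\defn M/\delta$ along a column and $\tau'\defn L/\delta$ along a row.

Let $d$ be odd. We define matrices $A_s[S]$ with $L$ columns, for $s+|S|\le d$. Their rows are indexed by the columns of $Z$ when $s$ is even and by the rows of $Z$ when $s$ is odd, and the rows indexed by lines in $S$ are zero. Apart from these zero rows, $A_0[S]\defn\diag(b^S)$. For even $s$ and $m$ in a row fold $\cR\notin S$,
\begin{equation}
A_{s+1}[S]_{m\cdot}\defn\frac1{\sqrt\tau}\sum_ly_{ml}^{S\cup\{\cR\}}\,A_s[S\cup\{\cR\}]_{l\cdot}\,.\label{eq:msg}
\end{equation}
For odd $s$ we exchange rows and columns and use $\tau'$. By induction, $A_s[S]$ does not depend on the main sample or the entry colors on the lines in $S$. The incoming messages in \eqref{eq:msg} are therefore $\cF$-measurable, although every step uses almost the whole sample. The number of sets $S$ is a constant.

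\subsection{State Evolution}

Consider matrices $X$ with $N$ columns. We call $X$ \emph{$\Lambda$-bounded} if $\|X\|\le\Lambda$ and its rows have norm at most $\Lambda\sqrt{N/n}$, and \emph{negligible} if $\|X\|_F^2\ll N$. We call $X$ \emph{regular} if $\spr(X)^2\ll N$ and $X$ is the sum of a negligible matrix and a $\Lambda$-bounded one, with $\Lambda$ independent of $K$.

Let $P_s\defn\tilde Z/\sqrt\tau$ for odd $s$ and $P_s\defn\tilde Z\tran/\sqrt{\tau'}$ for even $s$. Since $\tau\asymp\tau'\asymp n^2/N$, (A1) gives $\|P_s\|\le C$.

\begin{proposition}\label{prop:se}
Let $G\in\mathbb R^{L\times N}$ be regular and independent of the samples, colors, and coins. Put $\Xi_0\defn\diag(\bar b)G$ and $\Xi_{s+1}\defn P_{s+1}\Xi_s$. Then every $X=A_s[S]G$ is regular, and
\begin{equation}
\|P_{s+1}(X-\Xi_s)\|_F^2=o(N),\qquad
\tr\Big(X\tran X-\sum_{j=0}^s\Xi_j\tran\Xi_j\Big)_+=o(N).\label{eq:se}
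\end{equation}
\end{proposition}

Thus each step applies $P_{s+1}$ and adds noise that is orthogonal to the signal and no larger than the input. The proof is in Appendix~\ref{app:se}. It uses nothing about $\cA_t$ except that its output is a state.

\subsection{Accuracy of the Subspaces}

Let $\Pi$ project onto the leading $\lfloor\beta n\rfloor$ left singular vectors of $A\defn A_d[\emptyset]$. Let $\Pi'$ be the projector obtained in the same way with rows and columns exchanged.

\begin{lemma}\label{lem:sub}
For every small $\beta>0$ and all sufficiently large odd $d$,
\[
\|\tilde Z-\Pi\tilde Z\Pi'\|_F^2\le(\theta+O(\varepsilon)+o(1))ML .
\]
\end{lemma}
\begin{IEEEproof}
First let $G$ have independent entries $\pm L^{-1/2}$. It is regular, by \eqref{eq:sp} and because $\E\|G\tran G-I\|_F^2\le N^2/L$. Since $\E\|\Xi_1\|_F^2\le CN^2/L$, the matrices $\Xi_j$ with $j\ge1$ are negligible. Hence \eqref{eq:se} gives $\|AG\|_F^2\le N/\lambda_T+o(N)$. Given $A$, the variable $\|AG\|_F^2$ has mean $N\|A\|_F^2/L$ and relative variance at most $2/N$. So, with probability $1-o(1)$, we have $\|A\|_F^2\le2L/\lambda_T$ and
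\begin{equation}
\|(I-\Pi)A\|^2\le2/(\beta\lambda_T).\label{eq:tail}
\end{equation}

Next write $Z=U\Sigma V\tran$ with $N$ columns, and take $G=V\Sigma\sqrt N/n$, which is regular by (A1)--(A3). Let $(\sigma_k,\tilde u_k,\tilde v_k)$ be the singular triples of $\tilde Z$. Call $k$ \emph{strong} if $\sigma_k^2\ge(1+\varepsilon)^2\sqrt{\tau\tau'}$. For strong $k$ we have $\tilde v_k=\Xi_0h_k$, where $h_k=nU\tran\diag(\bar a)\tilde u_k/(\sigma_k\sqrt N)$. The matrix with columns $h_k$ has norm bounded independently of $d$.

Let $\pi_{k,j}$ be the product of the first $j$ terms of the alternating sequence $\sigma_k/\sqrt\tau,\ \sigma_k/\sqrt{\tau'},\dots$. Then $\|\Xi_jh_k\|=\pi_{k,j}$ and $\Xi_dh_k=\pi_{k,d}\tilde u_k$. Summing a geometric series gives
\[
\sum_{j<d}\frac{\pi_{k,j}^2}{\pi_{k,d}^2}\le t_k\defn\frac{\tau(\sigma_k^2+\tau')}{\sigma_k^4-\tau\tau'} .
\]
Put $x_k\defn AGh_k/\pi_{k,d}$. By \eqref{eq:se}, summing over strong $k$,
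\[
\sum_k(\tilde u_k\tran x_k-1)^2=o(N),\qquad\sum_k(\|x_k\|^2-1-t_k)_+=o(N).
\]
So $\|\tilde u_k-x_k/(1+t_k)\|^2\le t_k/(1+t_k)$, up to errors that sum to $o(N)$. By \eqref{eq:tail}, $\|(I-\Pi)x_k\|$ is at most $(1+\varepsilon)^{-d}$ times a constant independent of $d$. Also $\sigma_k^2\le\mu^2ML/(N\lambda_T^2)$. For large $d$ we conclude that
\[
\sigma_k^2\|(I-\Pi)\tilde u_k\|^2\le\frac{\sigma_k^2t_k}{1+t_k}=\tau q_k,\qquad q_k\defn\frac{\sigma_k^2+\tau'}{\sigma_k^2+\tau},
\]
up to errors that sum to $(\varepsilon+o(1))ML$. In the same way, $\sigma_k^2\|(I-\Pi')\tilde v_k\|^2\le\tau'/q_k$ up to such errors.

The convex function $\tau q+\tau'/q$ equals $\tau+\tau'$ at $q=1$ and at $q=\tau'/\tau$, and $q_k$ lies between these points. So each strong $k$ contributes at most $\tau+\tau'$ to $\|(I-\Pi)\tilde Z\|_F^2+\|\tilde Z(I-\Pi')\|_F^2$. Every other $k$ contributes at most $2\sigma_k^2\le(1+\varepsilon)^2(\tau+\tau')$. This sum bounds $\|\tilde Z-\Pi\tilde Z\Pi'\|_F^2$, and $N(\tau+\tau')=\theta ML$.
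\end{IEEEproof}

\subsection{Rank Reduction}

The ranges of $\Pi$ and $\Pi'$ may have dimension far above $N$, since we have not excluded spurious large singular values of $A$. A small auxiliary sample removes the excess.

\begin{lemma}\label{lem:reduce}
Let $W\in\mathbb R^{M\times L}$ have rank at most $N$ and mean fourth power at most $C_1$ along every line. Let $\Pi,\Pi'$ be projectors of rank at most $\beta n$. From an independent sample of $W$ with rate at least $N/(C_1n)$, one can estimate $\Pi W\Pi'$ in polynomial time with expected Frobenius error at most $\kappa n$. Here $\kappa$ depends only on $C_1$ and $\beta$, and it tends to zero with $\beta$.
\end{lemma}
\begin{IEEEproof}
Split the sample into parts of rates $\delta_s=2^{-s-1}N/(C_1n)$ for $s\ge0$. Let $W+H^{(s)}$ be the $s$th sampled matrix divided by $\delta_s$. For independent projectors $P,P'$ of ranks $p,p'\le xn$, the Cauchy--Schwarz inequality gives
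\begin{equation}
\E\|PH^{(s)}P'\|_F^2\le\delta_s^{-1}\sum_{m,l}P_{mm}P'_{ll}W_{ml}^2\le C2^s\sqrt x\,\min(p,p')\,n^2/N .\label{eq:comp}
\end{equation}

Put $\beta_s\defn\beta^{(5/4)^s}$, $\Pi_0\defn\Pi$, and $\Pi'_0\defn\Pi'$. In round $s$, form $Y_s=W_s+H_s$, where $W_s=\Pi_sW\Pi_s'$ and $H_s=\Pi_sH^{(s)}\Pi_s'$. If $\beta_{s+1}n<2N$, output $Y_s$. In that case \eqref{eq:comp} gives $\E\|H_s\|_F^2\le C2^s\beta_s^{1/4}n^2$.

Otherwise, let $\Pi_{s+1}$ and $\Pi'_{s+1}$ project onto the leading $\lfloor\beta_{s+1}n\rfloor$ left and right singular vectors of $Y_s$, omitting zero singular values. The ranges are nested. Since $W_s$ has rank at most $N$, we have $\|(I-\Pi_{s+1})Y_s\|^2\le2\|H_s\|_F^2/(\beta_{s+1}n)$. If $P'$ projects onto the row space of $W_s$, then
\[
\|(I-\Pi_{s+1})W_s\|_F\le\sqrt N\,\|(I-\Pi_{s+1})Y_s\|+\|H_sP'\|_F .
\]
By \eqref{eq:comp} and the same bound on the right side, $\E\|W_{s+1}-W_s\|_F^2\le C2^s\beta_s^{1/4}n^2$. So we may take $\kappa=C\sum_s2^{s/2}\beta_s^{1/8}$.
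\end{IEEEproof}

\section{Damping}\label{sec:damp}

\subsection{Algorithm Summary}

Table~\ref{tab:alg} completes the definition of $\cA_{t+1}$. It calls $\cA_t$ polynomially many times, so $\cA_T$ runs in time $n^{O(T)}$.

\begin{table}[ht]
\centering
\caption{Algorithm $\cA_{t+1}$}\label{tab:alg}
\begin{tabular}{|rl|}\hline
(R1)& Compute $\bar Z$ by bagging $\cA_t$, and fit weights $\hat w,\hat w'$ to it.\\
(R2)& Draw the colors, and compute the cavity quantities \eqref{eq:y}.\\
(R3)& Run \eqref{eq:msg} from each side to obtain $\Pi$ and $\Pi'$.\\
(R4)& Apply Lemma~\ref{lem:reduce} to $W_{ml}=(\hat w_m\hat w'_l)^{1/2}Z_{ml}$, using the third auxiliary sample.\\
(R5)& Divide the result by $(\hat w_m\hat w'_l)^{1/2}$ and clip it to $[-B,B]$, giving $Z^{\rm new}$.\\
(R6)& Return $\big((1-\varepsilon)\bar Z+\varepsilon Z^{\rm new},\,\hat w,\,\hat w'\big)$.\\\hline
\end{tabular}
\end{table}

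\subsection{Decrease of the Cost}

Choose $B$ so that $\mu^4/(B\lambda_T)^2\le\varepsilon$. Clipping raises the squared error of an entry by at most $(|Z_{ml}|-B)_+^2$, so by (A2) it raises the weighted mean squared error by at most $\varepsilon$. Fix $\eta_0>0$ and choose $\beta,d,K,\gamma$ in this order. Lemmas~\ref{lem:cavity}(ii), \ref{lem:sub}, and~\ref{lem:reduce} then show that, with probability at least $1-\eta_0$,
\begin{equation}
\big\langle\bar w_m\bar w_l'(Z_{ml}-Z_{ml}^{\rm new})^2\big\rangle\le\theta+O(\varepsilon),\label{eq:gain}
\end{equation}
and that replacing the fitted weights by the reference weights changes the cost of the output by at most $\varepsilon^2$.

Let $x$ be the common value in \eqref{eq:balance} for the state $(\bar Z,\bar w,\bar w')$. By convexity and \eqref{eq:gain}, the damped update (R6) changes the first term of the cost by at most $\varepsilon(\theta+O(\varepsilon)-1+x)$. Passing from $\lambda_t$ to $\lambda_{t+1}$ changes the other two terms by $-\varepsilon x$ in total. The unknown $x$ cancels, and we obtain
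\begin{equation}
\mathcal J_{\lambda_{t+1}}(Z;\cA_{t+1})\le\mathcal J_{\lambda_t}(Z;\bar Z,\bar w,\bar w')-\varepsilon(1-\theta'),\qquad\theta'=\theta+O(\varepsilon),\label{eq:dec}
\end{equation}
where $\theta'$ can be taken independent of $t$.

\subsection{Proof of Theorem~\ref{thm:partial}}

We may assume $\theta'<1$, since otherwise $I=\emptyset$ suffices. Put $j_t\defn\mu^2+2-t\varepsilon(1-\theta')$. Let $e_t$ be the supremum of $\E(\mathcal J_{\lambda_t}(Z;\cA_t)-j_t)_+$ over admissible $Z$. Then $e_0=0$. Costs of states are bounded in terms of $\mu,B,\lambda_T$. After enlarging $C_0$, Lemma~\ref{lem:bag} and \eqref{eq:dec} therefore give $e_{t+1}\le e_t+C_0(\alpha+\eta_0)$. Choose $\alpha$ and $\eta_0$ so that $e_T\le\eta$. With probability at least $1-\eta$, the output $(\hat Z,w,w')$ of $\cA_T$ then has cost at most $j_T+1$.

Let $\varrho\defn2\log(1/\lambda_T)$, so that $T\varepsilon\le\varrho\le T\varepsilon(1+\varepsilon)$. Define the nonnegative numbers
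\[
h_m\defn-\varrho^{-1}\log(\lambda_Tw_m),\qquad h'_l\defn-\varrho^{-1}\log(\lambda_Tw_l').
\]
If $T$ is large enough that $\mu^2+3\le\varepsilon\varrho$, the cost bound implies
\begin{equation}
\big\langle w_mw_l'(Z_{ml}-\hat Z_{ml})^2\big\rangle+\varrho\big(\langle h_m\rangle+\langle h'_l\rangle\big)\le j_T+1+\varrho\le\varrho(\theta'+2\varepsilon).\label{eq:cover}
\end{equation}
For $r\in[0,1-\varepsilon]$, let $I=\{m:h_m\le r\}$ and $J=\{l:h_l'\le1-\varepsilon-r\}$. The average of $|I^c|/M+|J^c|/L$ over $r$ is at most $(\theta'+2\varepsilon)/(1-\varepsilon)=\theta+O(\varepsilon)$, and the algorithm picks the best $r$. On $I\times J$ we have $w_mw'_l\ge e^{\varepsilon\varrho}$. So \eqref{eq:cover} gives $\|(\hat Z-Z)_{IJ}\|_F^2\le2\varrho e^{-\varepsilon\varrho}ML$, which is at most $\eta ML$ for large $T$. \hfill$\blacksquare$

\section{From Partial to Full Completion}\label{sec:full}

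Under (A4), a recovered block can be extended by regression. The following lemma is proved in Appendix~\ref{app:ext}.

\begin{lemma}\label{lem:ext}
Let $Z$ be as in Theorem~\ref{thm:full}, and suppose that we have a main sample of rate $\delta$ and an independent auxiliary sample, both of rate $\asymp N/n$. For every $\eta_1>0$ there is $\eta_2>0$ such that the following holds when $N\ge1/\eta_2$. Let $(I,J,\Phi)$ be independent of the samples in a set $\cR$ of rows, and suppose that
\[
|I|\ge\varepsilon M/8,\qquad|J|\ge N/\delta+\varepsilon L/2,\qquad\|\Phi-Z_{IJ}\|_F^2\le\eta_2ML .
\]
Then $Z_{\cR J}$ can be estimated in polynomial time with expected squared error at most $\eta_1ML$. The same holds with rows and columns exchanged.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:full}]
Discard samples so that $\theta=1-\varepsilon$. Split the rows, and likewise the columns, into a large constant number of nearly equal groups. To \emph{delete} a group is to set it to zero and redraw its sample positions. We make a bounded number of calls to Lemmas~\ref{lem:reduce} and~\ref{lem:ext} and reserve a separate auxiliary sample for each. These are small enough that the remaining main sample has $\theta\le1-3\varepsilon/4$. An estimate is \emph{accurate} if, with probability $1-\eta'$, its squared error is at most $\eta'ML$. The constants $\eta'$ are chosen by working backward through the calls.

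Call a set $I$ of rows \emph{spanned} if we know a projector $P$ on $\mathbb R^I$ of rank at most $N$ for which $PZ_{I\cdot}$ is an accurate approximation of $Z_{I\cdot}$. Define spanned sets of columns in the same way. We use two facts.
\begin{enumerate}
\item An accurate estimate of $Z_{IJ}$ with $|J|\ge\varepsilon L/8$ makes $I$ spanned, and symmetrically. Indeed, let $P$ project onto its leading $N$ left singular vectors. Then $\|Z_{IJ}-PZ_{IJ}\|_F$ is at most twice the estimation error, and (A4) extends this to all columns with a factor $\sqrt\mu$.
\item If $I$ and $J$ are unions of boundedly many disjoint spanned sets, then Lemma~\ref{lem:reduce}, applied with the direct sums of the projectors, gives an accurate estimate of $Z_{IJ}$.
\end{enumerate}

Consider the following procedure, which may be run with one group already deleted. For each pair of a row group $k$ and a column group $k'$, delete both, apply Theorem~\ref{thm:partial}, and remove the deleted lines from its output $I,J$. We can arrange that $|I|/M+|J|/L\ge2-\theta-\varepsilon/4$. Both fractions are then at least $\varepsilon/2$, and
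\[
\frac{|I|-N/\delta}{M}+\frac{|J|-N/\delta}{L}\ge2-2\theta-\varepsilon/4\ge\varepsilon .
\]
One of these two terms is at least $\varepsilon/2$. So Lemma~\ref{lem:ext} and the first fact span group $k$ or group $k'$. As this holds for every pair, the procedure spans all undeleted row groups or all undeleted column groups.

Run the procedure once with nothing deleted. By symmetry, suppose that it spans all row groups. Then run it once for each column group $k'$, with $k'$ deleted. If one of these runs spans all the other column groups, we stop. Otherwise every run spans all rows. Together with one of the sets $J$ from the same run, the second fact gives an accurate estimate of $Z_{\cdot J}$ that is independent of the main sample in group $k'$. Since $M\ge N/\delta+\varepsilon M/2$, Lemma~\ref{lem:ext} spans $k'$.

In either case all row groups and all but at most one column group are spanned. The second fact recovers that part of $Z$. We output zero on a remaining group, which by (A2) costs at most $\eta ML/2$ when the groups are small enough.
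\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For admissible matrices in general position, $(1+\varepsilon)N(M+L)$ random entries suffice for polynomial-time completion to any fixed accuracy. The near-optimal sample size observed for BiG-AMP is thus attainable without a random signal. The constant comes from the inequality in Lemma~\ref{lem:sub}: once the residuals are balanced, each singular component costs at most $(M+L)/\delta$ in squared error, whatever its strength.

Our results stop short of exact recovery, and the admissible range of ranks shrinks with the target error. It also remains open whether (A1) can be removed, and whether a fast iteration such as BiG-AMP with row and column variances has the same guarantee.

\appendices

\section{Proof of Proposition~\ref{prop:se}}\label{app:se}

A matrix $X$ is $\Lambda$-bounded up to a negligible term if $\sum_j(\|x_j\|-\Lambda\sqrt{N/n})_+^2\ll N$ and $\tr(X\tran X-\Lambda^2I)_+\ll N$. To see this, shrink the rows and then clip the singular values. This operation is a function of $X$ and preserves zero rows. Negligible changes do not affect \eqref{eq:se}, and we show below that \eqref{eq:msg} maps negligible inputs to negligible outputs. So we may take $G$, and hence every $\Xi_j$, to be $C$-bounded.

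We use induction on $s$. The case $s=0$ follows from Lemma~\ref{lem:cavity}(ii), since the folds in $S$ contain a fraction $o(1)$ of the lines. By symmetry it suffices to treat the step \eqref{eq:msg} with $s$ even. Fix a row fold $\cR\notin S$, and let $X=A_s[S\cup\{\cR\}]G$ have rows $x_l$. This matrix is $\cF$-measurable. With $a_m\defn K^{-1}\sum_ca^{m,c}$, output row $m\in\cR$ is $p_m+q_m+\zeta_m$, where
\begin{align*}
p_m&=\tau^{-1/2}a_m\sum_lZ_{ml}b_lx_l,\\
q_m&=\tau^{-1/2}\sum_ca^{m,c}\sum_l\big(1_{c(m,l)=c}-1/K\big)Z_{ml}b_lx_l,\\
\zeta_m&=(\delta M)^{-1/2}\sum_l(\omega_{ml}-\delta)u_{ml}x_l .
\end{align*}
We write $p,q,\zeta$ for the matrices obtained by stacking these rows over all folds $\cR\notin S$.

\emph{1) Covariance.} Since $u_{ml}$ does not depend on $\omega_{ml}$, we have $\E_\cF\zeta_m=0$ and
\begin{equation}
\E_\cF\zeta_m\zeta_m\tran=M^{-1}X\tran(\Delta^m+\Gamma^m)X .\label{eq:cov}
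\end{equation}
Here $\Delta^m$ is diagonal with entries $(1-\delta)\E_\cF u_{ml}^2$. The matrix $\Gamma^m$ has zero diagonal and entries $\Gamma^m_{ll'}=\delta(1-\delta)^2\E_\cF[D_{l'}u_{ml}\,D_lu_{ml'}]$. By \eqref{eq:stab} and the Cauchy--Schwarz inequality, for nonnegative $f,g$,
\begin{equation}
\sum_{l,l'}|\Gamma^m_{ll'}|f_lg_{l'}\le C\Big(\sum_l\rho_{ml}^2f_l^2\Big)^{1/2}\Big(\sum_l\rho_{ml}^2g_l^2\Big)^{1/2}.\label{eq:bil}
\end{equation}
Consequently,
\begin{equation}
\E_\cF\zeta_m\zeta_m\tran\preceq\frac CM\sum_l\rho_{ml}^2x_lx_l\tran .\label{eq:crude}
\end{equation}
These statements remain true if the sum defining $\zeta_m$ is restricted to a fixed set of indices $l$.

Independence of the entry colors gives $\sum_{m\in\cR}\E_\cF\|q_m\|^2\le CK\delta\|X\|_F^2$. With (A1) and \eqref{eq:crude}, the output on $\cR$ has conditional mean square at most $C\|X\|_F^2$ once $K\delta\le1$. At a negligible cost we may therefore assume that $X$ is $\Lambda$-bounded, discard $q$, and discard from $\zeta_m$ the terms with $\rho_{ml}>N^{1/8}$. For the last point, (A2) bounds the sum of $\rho_{ml}^2$ over those $l$ by $CLN^{-1/4}$.

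\emph{2) Row norms.} Let $F\defn\sup_{\|v\|=1}\sum_l\omega_{ml}\rho_{ml}|v\tran x_l|$, summed over the retained $l$. Then $\|\zeta_m\|\le C(F+\delta\sqrt L)/\sqrt N$. Symmetrization and the contraction principle give
\[
\E_\cF F\le C\delta\sqrt L+C\Big(\delta\sum_l\rho_{ml}^2\|x_l\|^2\Big)^{1/2}\le CN/\sqrt n .
\]
Removing a sample lowers $F$ by at most its term at the maximizing $v$. So the Efron--Stein inequality gives
\[
\var_\cF F\le\max_l\rho_{ml}\|x_l\|\cdot\E_\cF F\le CN^{13/8}/n .
\]
Let $\zeta_m^\circ$ be the projection of $\zeta_m$ onto a ball of radius $C\sqrt{N/n}$, with $C$ large. It follows that $\E_\cF\|\zeta_m-\zeta_m^\circ\|^2\ll N/n$.

\emph{3) Gram matrix of the noise.} The rows $\zeta_m^\circ$ are conditionally independent. Their Gram matrix thus deviates from its mean by $O(N/\sqrt n)$ in Frobenius norm, and by $O(N\sqrt{N/n})$ in nuclear norm. With step 2,
\begin{equation}
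\Big\|\sum_{m\in\cR}\big(\zeta_m\zeta_m\tran-\E_\cF\zeta_m\zeta_m\tran\big)\Big\|_*\ll N .\label{eq:lln}
\end{equation}
Over the random colors, $\sum_{m\in\cR}\rho_{ml}^2$ has mean at most $CM/K$ and variance at most $CM$. So \eqref{eq:crude} and \eqref{eq:lln}, summed over folds, show that $\zeta$ is $C$-bounded up to a negligible term.

We now evaluate \eqref{eq:cov} sharply. For a given $m$ put $\iota_l\defn\delta\sum_{l'}\E_\cF(D_lu_{ml'})^2/\rho_{ml'}^2$. Then $\sum_l\iota_l\le CL$ by \eqref{eq:stab}. Fix $H>1$ and call $l$ \emph{bad} if $\iota_l>H$ or $\rho_{ml}>H$. There are at most $CL/H$ bad indices, so the sum of $\rho_{ml}^2$ over them is at most $CL/\sqrt H$. By \eqref{eq:bil}, the entries of $\Gamma^m$ with a bad index contribute at most $CNH^{-1/4}$ to $\|X\tran\Gamma^mX\|_*$. The rest of $\Gamma^m$ has entries of magnitude at most $CH^2\delta$ and, by the Cauchy--Schwarz inequality, absolute row and column sums at most $CH^{5/2}$. Hence
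\[
\|X\tran\Gamma^mX\|_*\le CH^{5/2}\sqrt N\,\spr(X)+CNH^{-1/4}.
\]
Since $H$ is arbitrary, this is $\ll N$, uniformly in $m$.

For the diagonal part, let $\kappa_l\defn(K/M)\sum_{m\in\cR}\E_\cF u_{ml}^2$. The matrix $\bar u$ does not depend on the colors, and its columns have mean square at most $1$. So $(K/M)\sum_{m\in\cR}\bar u_{ml}^2$ exceeds $1$ by $O(\sqrt{K/M})$ in mean. Lemma~\ref{lem:cavity}(ii) and Jensen's inequality give $\E\langle(\kappa_l-1)_+\rangle=o(1)$. Write $X_\cR$ for the input belonging to fold $\cR$. Using $\|x_l\|^2\le\Lambda^2N/n$ and summing over folds, we obtain
\begin{equation}
\tr\Big(\zeta\tran\zeta-\frac1K\sum_{\cR\notin S}X_\cR\tran X_\cR\Big)_+=o(N).\label{eq:gram}
\end{equation}

\emph{4) Spread of the noise.} Split $\zeta_m$ by entry color. Given the colors and the samples of the other colors, each part is a sum of independent centered terms. So, for fixed $v$ and a constant $C_K$ depending on $K$,
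\[
\E_\cF(v\tran\zeta_m)^4\le C_K\Big[\Big(\frac1M\sum_l\rho_{ml}^2(v\tran x_l)^2\Big)^2+\frac1{\delta M^2}\sum_l\rho_{ml}^4(v\tran x_l)^4\Big]\le\frac{C_K\sqrt N\|v\|^4}{n^2}.
\]
Taking $v=\zeta_{m'}^\circ$ for $m'\ne m$ gives
\[
\sum_{m,m'\in\cR}\E_\cF\big((\zeta_m^\circ)\tran\zeta_{m'}^\circ\big)^4\le C_KN^{5/2}/n^2+CN^4/n^3\ll N^3/n^2 .
\]
By \eqref{eq:sp} and the triangle inequality over folds, $\spr(\zeta)^2\ll N$. Thus $\zeta$ is regular.

\emph{5) The signal.} By (A2), $\E\|Z_{\cR\cdot}\tran Z_{\cR\cdot}-Z\tran Z/K\|_F^2\le Cn^3$. Hence, simultaneously for all $Y$ with $N$ columns and $\|Y\|\le C$,
\begin{equation}
\tau^{-1}\big\|Y\tran(Z_{\cR\cdot}\tran Z_{\cR\cdot}-Z\tran Z/K)Y\big\|_*\ll N .\label{eq:fold}
\end{equation}
The rows of $p$ have norm at most $C\sqrt{N/n}$ by (A2). Its Gram matrix is controlled by \eqref{eq:fold} and (A1), and $\spr(p)^2\ll N$ by (A3). So $p$ is regular, and therefore the output is regular.

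On $\cR$, Lemma~\ref{lem:cavity}(ii) and (A2) show that $p$ differs from $P_{s+1}X_\cR$ by a matrix whose expected squared Frobenius norm is $o(N/K)$. By \eqref{eq:fold}, and since $\bar a$ is bounded above and below, the rows $\cR$ of $P_{s+1}(X_\cR-\Xi_s)$ have squared norm at most $(C/K)\|P_{s+1}(X_\cR-\Xi_s)\|_F^2$ plus a term that is $\ll N$. The rows of $\Xi_{s+1}$ in $S$ have squared norm $o(N)$. Summing over folds and using the induction hypothesis,
\begin{equation}
\|p-\Xi_{s+1}\|_F^2=o(N).\label{eq:signal}
\end{equation}

\emph{6) Orthogonality.} We have
\[
\E_\cF[a_m\zeta_m]=(1-\delta)\sqrt{\delta/M}\sum_l\E_\cF[u_{ml}D_la_m]\,x_l .
\]
By \eqref{eq:stab} its squared norm is at most $CN^{1/4}/M$, so these means form a negligible matrix. The rows $a_m\zeta_m$ are conditionally independent within a fold. Their centered parts therefore contribute $O(N^2/n)$ per fold to the mean of $\|Z\tran\diag(a)\zeta\|_F^2/\tau'$. Finally, $\|\diag(a-\bar a)Z\|_F^2/\tau'=o(N)$ on the rows outside $S$, and $\zeta$ is regular. We may thus replace $a$ by $\bar a$ and conclude that
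\begin{equation}
\|P_{s+2}\zeta\|_F^2=o(N).\label{eq:orth}
\end{equation}

By \eqref{eq:signal}, the output is $\Xi_{s+1}+\zeta$ up to an error of squared Frobenius norm $o(N)$. So \eqref{eq:orth} gives the first part of \eqref{eq:se}. Since $P_{s+2}$ is a multiple of $P_{s+1}\tran$ by a factor $\asymp1$, it also gives $\|\Xi_{s+1}\tran\zeta\|_*=o(N)$. With \eqref{eq:gram} and the induction hypothesis, this proves the second part. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

Condition on $(I,J,\Phi)$. Replace $\Phi$ by the nearest matrix with rank at most $N$ and $\|\Phi\|^2\le\mu^2ML/N$, which at most doubles its error. Let $\phi_l$, for $l\in J$, be its columns. By (A4) we can write $Z_{\cR\cdot}=HZ_{I\cdot}$ with $\|H\|^2\le\mu$ and $\|H\|_F^2\le\mu N$. So row $m$ of $Z_{\cR J}$ is $z_m=\Phi\tran h_m+e_m$, where $\sum_m\|h_m\|^2\le\mu N$ and $\sum_m\|e_m\|^2\le4\mu\eta_2ML$. Fix $m\in\cR$ and put
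\[
\vartheta\defn\sqrt{\eta_2}\,M,\qquad Q\defn\Big(\mathrm{Id}+\vartheta^{-1}\sum_{l\in J}\omega_{ml}\phi_l\phi_l\tran\Big)^{-1},\qquad F\defn\|Q^{1/2}\Phi\|_F^2 .
\]

We first show that $\E F$ is small. Let $Q_l$ be $Q$ with $\omega_{ml}$ set to zero, and let $x_l\defn\phi_l\tran Q_l\phi_l/\vartheta$. Then $\sum_l\omega_{ml}x_l/(1+x_l)=\tr(\mathrm{Id}-Q)\le N$. Since $x_l$ is independent of $\omega_{ml}$,
\[
\E\sum_{l\in J}\frac1{1+x_l}\ge|J|-N/\delta\ge\varepsilon L/2 .
\]
With probability at least $\varepsilon/4$ the sum is at least $\varepsilon L/4$. In that case the set $J'=\{l:x_l\le8/\varepsilon\}$ has at least $\varepsilon L/8$ elements. As $Q\preceq Q_l$, we have $\|Q^{1/2}\Phi_{\cdot J'}\|_F^2\le8\vartheta L/\varepsilon$. Replace $\Phi$ by $Z_{IJ}$, apply (A4) to $J'$, and change back to $\Phi$. Since $\|Q\|\le1$, this gives $F\le C\sqrt{\eta_2}ML$ on that event.

Removing one sample changes $Q$ by a rank-one matrix of norm at most $1$, and so changes $F$ by at most $\|\Phi\|^2$. The Efron--Stein inequality gives $\var F\le C(ML)^2/N$. Because $N\ge1/\eta_2$, it follows that $\E F\le C\sqrt{\eta_2}ML$.

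The ridge estimate $\hat h_m\defn\vartheta^{-1}Q\sum_l\omega_{ml}\phi_lZ_{ml}$ satisfies
\[
\hat h_m-h_m=-Qh_m+r_m,\qquad\|r_m\|^2\le\vartheta^{-1}\sum_l\omega_{ml}e_{ml}^2 .
\]
Hence $\sum_m\E\|\Phi\tran r_m\|^2\le C\sqrt{\eta_2}ML$. Let $P$ project onto the leading $\lfloor\kappa N\rfloor$ right singular vectors of $Q^{1/2}\Phi$. Then $\|(\mathrm{Id}-P)\Phi\tran Qh_m\|^2\le\|h_m\|^2F/(\kappa N)$.

Let $y_m$ be the unbiased estimate, from the auxiliary sample, of $z_m$ clipped to $[-B,B]$. We output $(\mathrm{Id}-P)\Phi\tran\hat h_m+Py_m$. The squared bias from clipping is at most $\mu^4L/B^2$, and the variance of $Py_m$ is at most $CB^2\kappa L$. Summing over $m$, the expected squared error is at most
\[
C\big(\sqrt{\eta_2}/\kappa+B^2\kappa+B^{-2}\big)ML .
\]
Choosing $B$, then $\kappa$, then $\eta_2$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{PSC} J. T. Parker, P. Schniter, and V. Cevher, ``Bilinear generalized approximate message passing,'' arXiv:1310.2632, 2013.
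\bibitem{KKMSZ} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata, and L. Zdeborov\'a, ``Phase transitions and sample complexity in Bayes-optimal matrix factorization,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{MKMZ} A. Maillard, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising,'' arXiv:2110.08775, 2021.
\bibitem{CR} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
\bibitem{CT} E. J. Cand\`es and T. Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{Hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
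\bibitem{CLY} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{KMO} R. H. Keshavan, A. Montanari, and S. Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{GLZ} D. Gamarnik, Q. Li, and H. Zhang, ``Matrix completion from $O(n)$ samples in linear time,'' in \emph{Proc. COLT}, 2017.
\bibitem{KLLST} J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, ``Matrix completion in almost-verification time,'' in \emph{Proc. FOCS}, 2023.
\bibitem{SKZ} A. Saade, F. Krzakala, and L. Zdeborov\'a, ``Matrix completion from fewer entries: Spectral detectability and rank estimation,'' in \emph{Proc. NIPS}, 2015.
\bibitem{BCN} C. Bordenave, S. Coste, and R. R. Nadakuditi, ``Detection thresholds in very sparse matrix completion,'' \emph{Found. Comput. Math.}, vol.~23, 2023.
\bibitem{KV} C. K\"ummerle and C. Mayrink Verdun, ``A scalable second order method for ill-conditioned matrix completion from few samples,'' in \emph{Proc. ICML}, 2021.
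\bibitem{RG} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~115, 2018.
\bibitem{LZK} B. Landa, T. T. C. K. Zhang, and Y. Kluger, ``Biwhitening reveals the rank of a count matrix,'' \emph{SIAM J. Math. Data Sci.}, vol.~4, 2022.
\bibitem{LSW} N. Linial, A. Samorodnitsky, and A. Wigderson, ``A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents,'' \emph{Combinatorica}, vol.~20, 2000.
\bibitem{SBW} J. A. Soloff, R. F. Barber, and R. Willett, ``Bagging provides assumption-free stability,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick, ``Color-coding,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{HS} S. B. Hopkins and D. Steurer, ``Efficient Bayesian estimation from few samples: Community detection and related problems,'' in \emph{Proc. FOCS}, 2017.
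\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, vol.~111, 2012.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\end{thebibliography}

\end{document}
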